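# The price of closed-form estimation in panels with attrition and refreshment samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-wave panel with attrition and a refreshment sample, the joint distribution is identified only under an assumption on attrition. We ask which assumptions avoid the curse of dimensionality. For atomless data, we classify the assumptions that are invariant to relabeling and accommodate all nearly uniform data. Only one two-parameter family permits uniformly consistent estimation of even one interior value of the joint distribution function. Its members have a closed form and a tuning-free estimator that is $\sqrt n$-consistent for every bounded moment in every dimension. We then drop invariance. Suppose the stayers' joint distribution is at least $a$ times the product of its marginals, and the attriters' marginals are at least $b$ times the stayers', with $a,b\in[0,1)$. An assumption that accommodates all such data, nests missingness completely at random, and makes every probability uniformly consistently estimable exists if and only if $a+b\ge1$. Finally, consider $d\ge4$ bounded variables per wave and an irrefutable assumption that nests missingness completely at random. The best rate that can be guaranteed for a Lipschitz moment is $n^{-3/(2d)}$, even if the assumption is tailored to that moment.

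## 1 Introduction

Panel surveys lose respondents, and those who leave may differ from those who stay. A refreshment sample reveals the second-wave marginal distribution, but not how the two waves are linked among the attriters (Deng et al., 2013). One can bound the parameter of interest (Franguridi and Liu, 2025) or add an identifying assumption. The standard choice is the additive nonignorability of Hirano et al. (2001), extended by Hoonhout and Ridder (2019) and Sadinle and Reiter (2019). Its estimators rely on sieves (Bhattacharya, 2008) or on parametric density estimates (Franguridi et al., 2025). Franguridi and Kosenkova (2024) took a different route: they changed the assumption so that the joint cumulative distribution function (CDF) becomes an explicit function of observable CDFs. Their aim was an estimator free of tuning parameters and of the curse of dimensionality.

This raises the question of how much can be gained by choosing the assumption. We answer it by treating the assumption as an unknown of the statistical problem, alongside the estimator. All our impossibility results concern worst-case error over a class of distributions.

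First, we classify the assumptions that are invariant to relabeling the variables and are not refuted by nearly uniform data. If such an assumption allows uniformly consistent estimation of one interior value of the CDF, then, for atomless data, it is given by the bilinear formula (1) below. Conversely, this formula yields a tuning-free, $\sqrt n$-consistent estimator of every bounded moment.

Second, we show that giving up invariance does not help on classes defined by bounds on serial dependence and selection. On each such class, we find the smallest bias under missingness completely at random (MCAR) that is compatible with uniformly consistent estimation of all probabilities. A member of the bilinear family attains it. The bias is zero on one side of an explicit threshold and positive on the other.

Third, we consider assumptions that nest MCAR and that no data can refute. With $d\ge4$ variables per wave, none allows uniformly $\sqrt n$-consistent estimation of the CDF. For one Lipschitz moment, the best guaranteed rate is exactly $n^{-3/(2d)}$.

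The closest earlier result is that of Robins and Ritov (1997). They showed that missingness at random (MAR) does not permit uniformly consistent estimation without smoothness; see Zeng et al. (2024) for discrete covariates. These results fix the assumption, whereas ours range over assumptions. Additive adjustments of a distribution to given marginals go back to Deming and Stephan (1940) and Rüschendorf (1985), and our contribution is their necessity. The classification is reminiscent of McConway (1981) on linear opinion pools and of Genest et al. (1995) on copulas with multivariate marginals. Our lower bounds use the mixture method of Ingster (1987) and Paninski (2008), and the heavy and light cells of Batu et al. (2013), Valiant (2011), and Diakonikolas and Kane (2016). The rate $n^{-3/(2d)}$ is known as that of two-sample testing in Wasserstein distance (Do Ba et al., 2011; Lee et al., 2026). We show that it also governs estimation under the best identifying assumption.

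Section 2 sets up the problem and gives the classification. Section 3 treats estimation and inference. Section 4 establishes the limits that apply to all assumptions. Section 5 concludes.

## 2 Framework and identification

Let $Z_t\in\mathcal Z=[0,1]^d$ collect the variables in wave $t=1,2$, let $W$ indicate staying in the panel, and fix $p=\mathbb P(W=1)\in(0,1)$. We observe $n$ independent copies of
$$O=(W,\,Z_1,\,WZ_2,\,Z_2^r),$$
where the refreshment draw $Z_2^r$ has the distribution of $Z_2$ and is independent of the panel. We use one symbol for a distribution and its CDF, and write $Q(m)=\int m\,dQ$. All sets and functions on $\mathcal Z$ or $\mathcal Z^2$ are Borel. Inequalities between measures hold setwise.

Let $F$, $F^w$, and $F^a$ be the distributions of $(Z_1,Z_2)$ in the population, among stayers, and among attriters. Subscripts denote marginals. Since $F=pF^w+(1-p)F^a$, the data determine exactly the *observable law*
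$$P=(F^w,F_1^a,F_2^a).$$
Any distribution with marginals $F_1^a$ and $F_2^a$ is a possible value of $F^a$.

An identifying assumption selects one of these values whenever the data do not refute it. We therefore define a *rule* as a set $\mathcal D$ of observable laws together with a map
$$P\mapsto F_P=pF^w+(1-p)F_P^a,\qquad P\in\mathcal D,$$
where $F_P^a$ is a probability measure with marginals $F_1^a,F_2^a$. No regularity of the map is required. The rule *covers* a class $\mathcal P$ if $\mathcal P\subset\mathcal D$, and it is *irrefutable* if it covers all observable laws.

MCAR generates exactly the class $\mathcal P_0$ of laws with $F_t^a=F_t^w$, $t=1,2$. A rule *nests MCAR* if $F_P=F^w$ on $\mathcal D\cap\mathcal P_0$. For $\mathcal P\subset\mathcal D$, the minimax error of estimating a moment is
$$R_n(m,\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-F_P(m)|.$$

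**Example 1 (additive nonignorability).** Hirano et al. (2001) assume that $\mathbb P(W=1\mid Z_1,Z_2)=G(k_1(Z_1)+k_2(Z_2))$ for a known link $G$ and unrestricted $k_1,k_2$. Constant $k_2$ gives MAR, and constant $k_1,k_2$ give MCAR.

**Example 2 (separability on orthants).** Franguridi and Kosenkova (2024) impose the same form on $\mathbb P(W=1\mid Z_1\le z_1,Z_2\le z_2)$. Their rule nests MCAR and is formulated through the ordering of $\mathbb R^d$.

The assumption in Example 1 makes no reference to how the variables are coded. We formalize this property as follows.

**Assumption 1 (label invariance).** Let $g=(g_1,g_2)$ be a pair of Borel bijections of $\mathcal Z$, applied to waves 1 and 2. If $P\in\mathcal D$, then its image $gP$ belongs to $\mathcal D$, and $F_{gP}$ is the image of $F_P$.

**Assumption 2 (richness).** For some $\eta>0$, the rule covers the class $\mathcal N_\eta$ of laws for which $F^w,F_1^a,F_2^a$ have Lebesgue densities with values in $[1-\eta,1+\eta]$.

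Let $\mathcal D_c$ consist of the laws in $\mathcal D$ for which $F_1^w,F_2^w,F_1^a,F_2^a$ are atomless. Call a subset of $\mathcal Z$ *proper* if it and its complement are uncountable. Write $D_t=F_t-F_t^w$ for the attrition bias in the $t$-th marginal.

**Theorem 1 (Classification).** *Under Assumptions 1 and 2, the following are equivalent.*

1. *$R_n(1_{A\times B},\mathcal D_c)\to0$ for some proper sets $A,B$.*
2. *$\sup_{0\le m\le1}R_n(m,\mathcal D_c)=O(n^{-1/2})$.*
3. *There are constants $\alpha,\beta$ such that, for all $P\in\mathcal D_c$,*
$$F_P=F_1\otimes F_2+\alpha\,(F^w-F_1^w\otimes F_2^w)+\beta\,D_1\otimes D_2.\tag{1}$$

*Conversely, for any $\alpha,\beta\in\mathbb R$, formula (1) defines a rule on the set of $P$ where its right-hand side is at least $pF^w$. This rule satisfies Assumptions 1 and 2, and it nests MCAR if and only if $\alpha=1$.*

The proof is in Appendix A. Statement 1 holds, for instance, if one interior value of the CDF can be estimated uniformly consistently. A closed form is thus a consequence of this very weak statistical requirement.

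Formula (1) says that, for all bounded $f_1,f_2$,
$$\operatorname{Cov}(f_1(Z_1),f_2(Z_2))=\alpha\operatorname{Cov}(f_1(Z_1),f_2(Z_2)\mid W=1)+\beta D_1(f_1)D_2(f_2).$$
With $(\alpha,\beta)=(1,0)$, attrition may shift the marginals but preserves all covariances between the waves. In terms of the attriters, (1) reads
$$F_P^a=F_1^a\otimes F_2^a+\alpha'(F^w-F_1^w\otimes F_2^w)+\beta'(F_1^a-F_1^w)\otimes(F_2^a-F_2^w),\tag{2}$$
where $\alpha=p+(1-p)\alpha'$ and $\beta=(p+\beta')/(1-p)$.

**Corollary 1.** *Let a rule satisfy Assumptions 1 and 2 and statement 1 of Theorem 1.*

1. *If it covers all atomless laws, then $Z_1$ and $Z_2$ are independent among attriters on $\mathcal D_c$.*
2. *It cannot agree with MAR on all laws in $\mathcal N_\eta$ that MAR generates.*

*Proof.* For part 1, let the stayers' marginals be carried by a set $S$ and the attriters' by $S^c$. Then $F_P^a$ vanishes on $S\times S$, so (2) gives
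$$\alpha'(F^w-F_1^w\otimes F_2^w)+\beta'F_1^w\otimes F_2^w=0.$$
Taking total mass gives $\beta'=0$. A dependent $F^w$ then gives $\alpha'=0$.

For part 2, agreement with MAR forces $\alpha=1$. Take $\pm1$-valued functions $s,s'$ with $\int s=\int s'=\int ss'=0$. For small $\varepsilon>0$, let $F^w$ have density $f^w=1+\varepsilon s(z_1)s(z_2)$ and let $F^a$ have density $(1+\varepsilon s'(z_1))f^w$. MAR holds and $D_2=0$. The true density of $F$ is $f^w+(1-p)\varepsilon s'(z_1)f^w$, whereas (1) gives $f^w+(1-p)\varepsilon s'(z_1)$. ∎

Part 2 recovers the phenomenon of Robins and Ritov (1997). It applies to Example 1 with any link for which Assumption 2 holds.

## 3 Estimation and inference

Suppose (1) holds with chosen $\alpha,\beta$, and the parameter $\theta_0\in\Theta\subset\mathbb R^{d_\theta}$ solves $F(m(\cdot\,;\theta_0))=0$ for a known $\mathbb R^{d_\theta}$-valued function $m$. Like the link in Examples 1 and 2, the constants $\alpha,\beta$ are part of the identifying assumption.

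**Algorithm.**

1. Compute the empirical distributions $\hat F_1$ of the first wave, $\hat F_2$ of the refreshment sample, and $\hat F^w$ of the stayers. If there are no stayers, let $\hat F^w$ be any distribution.
2. Substitute them into (1) to obtain a signed measure $\hat F$.
3. Let $\hat\theta$ minimize $\|\hat F(m(\cdot\,;\theta))\|$ over $\Theta$.

The moment $\hat F(m)$ is a combination of one sample mean and four double sums. It takes $O(n^2)$ evaluations of $m$ in any dimension.

To describe the limit distribution, define
$$
\begin{aligned}
u_1(z_1)&=(F_2+\beta D_2)(m(z_1,\cdot)),\qquad u_2(z_2)=(F_1+\beta D_1)(m(\cdot,z_2)),\\
v(z_1,z_2)&=\alpha m(z_1,z_2)-(\alpha F_2^w+\beta D_2)(m(z_1,\cdot))-(\alpha F_1^w+\beta D_1)(m(\cdot,z_2)),\\
\psi(O)&=u_1(Z_1)-F_1(u_1)+u_2(Z_2^r)-F_2(u_2)+\tfrac Wp\{v(Z_1,Z_2)-F^w(v)\}.
\end{aligned}
$$

**Assumption 3.** The set $\Theta$ is compact, and $\theta_0$ is the unique root and an interior point. On a convex open neighborhood of $\Theta$, the function $m$ is twice continuously differentiable in $\theta$. It and these derivatives are bounded uniformly in $(z,\theta)$. The matrix $\Gamma=F(\partial_\theta m(\cdot\,;\theta_0))$ is nonsingular.

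No continuity or bounded variation in $z$ is required.

**Theorem 2 (Inference).** *Suppose (1) holds.*

1. *For every bounded scalar $m$, $\mathbb E|\hat F(m)-F(m)|\le C\|m\|_\infty n^{-1/2}$, where $C$ depends only on $p,\alpha,\beta$.*
2. *Under Assumption 3, $\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N(0,\Gamma^{-1}\mathbb E[\psi\psi']\Gamma^{-1\prime})$, where $\psi$ is computed from $m(\cdot\,;\theta_0)$. The sample analog of this variance is consistent.*

The proof is in Appendix B.

## 4 Limits that apply to all assumptions

The rule (1) is refuted when (2) fails to be nonnegative. One might hope to avoid this with an assumption that uses the ordering or geometry of $\mathcal Z$, as in Example 2. From now on we impose neither Assumption 1 nor Assumption 2.

**Dependence and selection**

For $a,b\in[0,1)$, let $\mathcal P(a,b)$ be the class of observable laws with
$$F^w\ge a\,F_1^w\otimes F_2^w,\qquad F_t^a\ge b\,F_t^w,\quad t=1,2.$$
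A smaller $a$ permits stronger serial dependence. A smaller $b$ permits stronger selection: the odds of leaving given $Z_t$ must be at least $b$ times the overall odds. For a rule that covers $\mathcal P(a,b)$, write $R_n(m)=R_n(m,\mathcal P(a,b))$ and
$$\operatorname{Bias}(m)=\sup_{P\in\mathcal P(a,b)\cap\mathcal P_0}|F_P(m)-F^w(m)|.$$
This is the rule's largest error when attrition is in fact completely at random.

**Theorem 3 (Exact threshold).** *Let $\kappa=(1-p)\max\{1-a-b,0\}$.*

1. *For every rule that covers $\mathcal P(a,b)$, there is a set $E\subset\mathcal Z^2$ such that*
$$\operatorname{Bias}(1_E)+2R_n(1_E)\ge\kappa\quad\text{for all }n.$$
2. *Let $q=\min\{b,1-a\}$. The rule (2) with $\alpha'=q/(1-a)$ and $\beta'=q/(1-q)$ covers $\mathcal P(a,b)$. It satisfies $\operatorname{Bias}(m)\le\kappa$ and $R_n(m)\le Cn^{-1/2}$ for all $m$ with values in $[0,1]$, where $C$ depends only on $p,a,b$.*
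3. *Let $a+b<1$ and let $s\ge1$ be an integer. For every rule that covers $\mathcal P(a,b)$ and every $n$, there is a smooth $m$, bounded by one together with its derivatives up to order $s$, such that*
$$\operatorname{Bias}(m)+2R_n(m)\ge c\,n^{-2s/d},$$
*where $c>0$ depends only on $p,a,b,s,d$.*

*In particular, a rule that covers $\mathcal P(a,b)$, nests MCAR, and makes every probability uniformly consistently estimable on this class exists if and only if $a+b\ge1$.*

The proof is in Appendix C. Parts 1 and 2 show that $\kappa$ is exactly the smallest worst-case bias compatible with uniformly consistent estimation of all probabilities. Part 3 shows that below the threshold the curse of dimensionality also affects smooth moments.

Applied to Example 2, the theorem gives an alternative for every $a+b<1$. Either some law in $\mathcal P(a,b)$ refutes separability on orthants, or some probability cannot be estimated uniformly consistently on that class. This does not conflict with asymptotic results for a fixed distribution.

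**Example 3 (two latent types).** When $a+b\ge1$, the rule in part 2 takes the form
$$F^w=(1-a)H+a\,F_1^w\otimes F_2^w,\qquad F^a=(1-a)H+a\,T_1\otimes T_2$$
for some distributions $H,T_1,T_2$. Units of the first type have arbitrary serial dependence and leave completely at random. Units of the second type may be selected on both waves, but their two observations are independent given $W$.

**Fixed moments of persistent data**

The difficult moments in Theorem 3 depend on the rule. When serial dependence can be arbitrarily strong, fixed and familiar moments are also difficult. Let $\mathcal P_+(b)=\bigcup_{a>0}\mathcal P(a,b)$ and $m_r(z_1,z_2)=\|z_2-z_1\|_r^r$.

**Theorem 4 (Best rate).** *Let $d\ge4$ and $b\in[0,1)$.*

1. *There is $c=c(p,b,d)>0$ such that every rule that covers $\mathcal P_+(b)$ and nests MCAR satisfies, for all $n$ and $r\in\{1,2\}$,*
$$R_n(m_r,\mathcal P_+(b))\ge c\,n^{-3r/(2d)}.$$
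*Moreover, every estimator $\tilde F$ of the CDF satisfies*
$$\sup_{P\in\mathcal P_+(b)}\mathbb E_P\sup_z|\tilde F(z)-F_P(z)|\ge c\,n^{-3/(2d)}.$$
2. *For every Lipschitz function $m$, there is an irrefutable rule that nests MCAR, does not depend on $n$, and satisfies $R_n(m,\mathcal D)\le Cn^{-3/(2d)}$, where $C$ depends only on $p,d,m$.*

The proof is in Appendix D. Since $m_1$ is Lipschitz, the exponent $3/(2d)$ is sharp. Under the conditions of part 1, uniform $\sqrt n$-consistency is impossible for the CDF when $d\ge4$. When $d\ge7$, it is impossible even for $\mathbb E\|Z_2-Z_1\|_2^2$, the trace of the moment matrix in a first-difference regression. The class $\mathcal P_+(b)$ contains no law under which a nonconstant variable is perfectly persistent, and $b$ may be close to one, so that selection is weak.

The rule in part 2 depends on $m$. It serves to establish sharpness, and we do not propose it as a model of attrition.

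## 5 Conclusion

An identifying assumption can remove the curse of dimensionality, but at a cost that can be computed. Under label invariance and richness, the only choice for atomless data is the bilinear family (1). Without invariance, this family still attains the smallest MCAR bias on every class $\mathcal P(a,b)$ among rules that make all probabilities uniformly estimable. For highly persistent data with many variables, a researcher who wants uniform $\sqrt n$-consistency must accept bias under MCAR or restrict the distribution of the data.

We have not determined the best rate when one rule must serve all smooth moments at once, or the best rate for the CDF. The cases $d\le3$ of Theorem 4 and panels with more than two waves also remain open.

# Appendices

## A Proof of Theorem 1

Statement 3 implies statement 2 by Theorem 2(1), whose proof does not use Theorem 1. Statement 2 clearly implies statement 1.

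Suppose statement 1 holds for $A_*,B_*$. Choose estimators $\hat\theta_n\in[0,1]$ of $F_P(A_*\times B_*)$ whose expected absolute error is at most $r_n\to0$ on $\mathcal D_c$. Define the *table* of $P$ at $(A,B)$ as $\tau=(w,x,y)\in\mathbb R^5$, where
$$w=F^w(A\times B),\qquad x=(F_1^w(A),F_1^a(A))',\qquad y=(F_2^w(B),F_2^a(B))'.$$

**Step 1** (the rule depends only on the table).

We claim that there is a continuous function $\phi$, defined on the tables that occur, such that
$$F_P(A\times B)=\phi(\tau)\quad\text{for all }P\in\mathcal D_c\text{ and all proper }A,B.\tag{3}$$

Any two uncountable Borel subsets of $\mathcal Z$ are Borel isomorphic. Hence there are Borel bijections of $\mathcal Z$ that map $A$ onto $A_*$ and $B$ onto $B_*$. By Assumption 1, it suffices to prove (3) for $(A,B)=(A_*,B_*)$.

Identify each of $A_*,A_*^c$ in wave 1 and $B_*,B_*^c$ in wave 2 with a copy of $[0,1)$ by a Borel isomorphism. Let $\bar P_\tau$ be the observable law with table $\tau$ under which the observed values, given the copies they fall in, are independent and uniform. It need not belong to $\mathcal D$.

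Cut each copy into $k$ equal intervals. Define a random relabeling $g$ by permuting the intervals of each copy uniformly at random and rotating each interval cyclically by a uniform amount, all independently. Every realization of $g$ preserves $A_*$ and $B_*$. Thus $gP\in\mathcal D_c$ and $F_{gP}(A_*\times B_*)=F_P(A_*\times B_*)$.

Fix $n$ and apply $g$ to a sample from $P$. The indicators $W_i$ and the copies containing the observed values are unchanged, and their joint law is determined by $\tau$. Since the marginals are atomless, the probability that two observed values share an interval tends to zero as $k\to\infty$. Given a sample with no such pair, the relabeled values are distributed as independent uniform points conditioned to lie in distinct intervals. The probability of this conditioning event also tends to one. Therefore the law of the relabeled sample converges in total variation to that of a sample from $\bar P_\tau$.

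Given $g$, the relabeled sample is a sample from $gP$. Averaging over $g$ and letting $k\to\infty$ gives
$$|\mathbb E_{\bar P_\tau}\hat\theta_n-F_P(A_*\times B_*)|\le r_n.$$
The expectation is a polynomial in $\tau$. So $F_P(A_*\times B_*)$ is a uniform limit of polynomials in $\tau$, which proves the claim.

**Step 2** (local form of $\phi$).

Let $U$ be a small open cube centered at the table $\tau_0$ with $w=1/16$ and all other entries $1/4$. Take two points $(w,x,y)$ and $(\tilde w,\tilde x,y)$ of $U$. Choose disjoint sets $A,\tilde A$ and a set $B$, each of volume $1/4$.

There is a law $P$ with these two tables at $(A,B)$ and $(\tilde A,B)$ whose densities are constant on the cells of $\{A,\tilde A,(A\cup\tilde A)^c\}\times\{B,B^c\}$. Indeed, the tables determine all cell probabilities. If $U$ is small enough, these are close to the cell volumes, and $P\in\mathcal N_\eta\subset\mathcal D_c$. Additivity of $F_P$ and (3) give
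$$\phi(w,x,y)+\phi(\tilde w,\tilde x,y)=\phi(w+\tilde w,x+\tilde x,y).$$
The right-hand side is unchanged if both points are replaced by their midpoint. Hence $\phi(\cdot,\cdot,y)$ satisfies Jensen's equation on its section of $U$. Being continuous, it is affine. By symmetry, $\phi(\cdot,x,\cdot)$ is affine too.

The coefficient of $w$ is thus both a function of $y$ alone and a function of $x$ alone, so it is a constant $\alpha$. What remains is affine in each of $x$ and $y$. On $U$, therefore,
$$\phi(w,x,y)=\alpha w+x'\Omega y+\ell_1(x)+\ell_2(y)\tag{4}$$
for a $2\times2$ matrix $\Omega$ and affine functions $\ell_1,\ell_2$.

**Step 3** (extension to all of $\mathcal D_c$).

Fix any $P\in\mathcal D_c$. Suppose the table $(w,x,y)$ at $(A,B)$ has all entries at most $\delta$. By Lyapunov's convexity theorem, given finitely many atomless finite measures, any set has a subset that carries exactly a quarter of its mass under each of them.

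First choose such a subset $B_0$ of $B^c$ for $F_2^w$ and $F_2^a$. Then choose such a subset $A_0$ of $A^c$ for $F_1^w$, $F_1^a$, and $F^w(\cdot\times B_0)$. The tables at
$$(A_0,B_0),\quad(A_0\cup A,B_0),\quad(A_0,B_0\cup B),\quad(A_0\cup A,B_0\cup B)$$
are within $O(\delta)$ of $\tau_0$. For small $\delta$, they lie in $U$, and the sets involved are proper. Inclusion–exclusion, (3), and (4) yield
$$F_P(A\times B)=\alpha w+x'\Omega y.\tag{5}$$

Since the marginals are atomless, every rectangle is a finite disjoint union of such small rectangles. Both sides of (5) are additive in $A$ and in $B$, so (5) holds for all rectangles. Using $D_t=(1-p)(F_t^a-F_t^w)$, we obtain constants $c_0,\dots,c_3$, not depending on $P$, such that
$$F_P=\alpha F^w+c_0F_1^w\otimes F_2^w+c_1D_1\otimes F_2^w+c_2F_1^w\otimes D_2+c_3D_1\otimes D_2.$$
The marginals of $F_P$ must be $F_t^w+D_t$. Taking a law in $\mathcal N_\eta$ with $D_1,D_2\ne0$ gives $c_0=1-\alpha$ and $c_1=c_2=1$. This is (1) with $\beta=c_3-1$.

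**Step 4** (the converse).

The right-hand side of (1) has marginals $F_1,F_2$ and commutes with relabeling. On $\mathcal N_\eta$, it exceeds $pF^w$ by a measure with density $1-p+O(\eta)$, which is positive for small $\eta$. On $\mathcal P_0$, it equals $F^w+(\alpha-1)(F^w-F_1^w\otimes F_2^w)$. Since $\mathcal N_\eta\cap\mathcal P_0$ contains laws with dependent $F^w$, the rule nests MCAR exactly when $\alpha=1$. ∎

## B Proof of Theorem 2

**Step 1** (a fixed moment).

Let $\|m\|_\infty\le1$ and $\hat p=n^{-1}\sum_iW_i$. The total variation norm of $\hat F$ is at most $1+2|\alpha|+4|\beta|$. Also, $\mathbb P(\hat p<p/2)\le4/(np)$ by Chebyshev's inequality. It therefore suffices to work on the event $\hat p\ge p/2$.

Expanding (1) gives
$$\hat F(m)-F(m)=(\hat F_1-F_1)(u_1)+(\hat F_2-F_2)(u_2)+(\hat F^w-F^w)(v)+\text{remainder}.$$
The remainder is a fixed linear combination of terms $[(\hat Q-Q)\otimes(\hat Q'-Q')](m)$, with $Q\in\{F_1,F_1^w\}$ and $Q'\in\{F_2,F_2^w\}$. Moreover,
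$$\hat F^w-F^w=\frac1{n\hat p}\sum_iW_i(\delta_{(Z_{1i},Z_{2i})}-F^w).$$
Up to a factor of at most $4/p^2$, each remainder term thus has the form $n^{-2}\sum_{i,j}(\xi_i\otimes\zeta_j)(m)$. Here $\xi_i,\zeta_i$ are mean-zero signed measures of norm at most 2 that depend only on $O_i$.

The terms with $i=j$ contribute at most $4/n$. A term with $i\ne j$ has mean zero given $O_i$ and given $O_j$. It is therefore uncorrelated with all other such terms except the one indexed by $(j,i)$. The whole expression has $L^2$ norm at most $10/n$.

The linear terms are centered averages of bounded variables, one of them divided by $\hat p$. This proves part 1, and also
$$\hat F(m)-F(m)=\frac1n\sum_i\psi(O_i)+O_p(n^{-1}).\tag{6}$$

**Step 2** (the parameter).

Let $\hat M(\theta)=\hat F(m(\cdot\,;\theta))$. The bound on the norm of $\hat F$ makes $\hat M$ and its Jacobian Lipschitz, with nonrandom constants that do not depend on $n$. By part 1 and compactness, both converge in probability uniformly on $\Theta$. Uniqueness of the root gives $\hat\theta\to\theta_0$ in probability.

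With probability tending to one, $\hat\theta$ is interior and the Jacobian at $\hat\theta$ is nonsingular. The first-order condition then gives $\hat M(\hat\theta)=0$. A Taylor expansion, (6), and the central limit theorem yield the stated limit.

For the variance, let $\hat\psi_i$ be the sample analog of $\psi(O_i)$. Replacing $\theta_0$ by $\hat\theta$ changes it by $O(\|\hat\theta-\theta_0\|)$, uniformly in $i$. At $\theta_0$, consider the estimation errors in $u_1,u_2,v$ at observation $i$. Given $O_i$, each is a combination of averages of $n-1$ independent, bounded, centered terms, up to $O(1/n)$ and factors $1/\hat p$. Their mean squares over $i$ therefore tend to zero in probability, and so do the errors in the centering constants. Hence $n^{-1}\sum_i\|\hat\psi_i-\psi(O_i)\|^2\to0$ in probability. The law of large numbers and convergence of the Jacobian complete the proof. ∎

## C Proof of Theorem 3

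**Step 1** (part 2).

For $P\in\mathcal P(a,b)$, the measures
$$H=\frac{F^w-aF_1^w\otimes F_2^w}{1-a},\qquad T_t=\frac{F_t^a-qF_t^w}{1-q}$$
are probability measures. With the stated constants, the right-hand side of (2) equals $qH+(1-q)T_1\otimes T_2$. It is nonnegative, so the rule covers $\mathcal P(a,b)$. On $\mathcal P_0$,
$$F_P-F^w=(1-p)(\alpha'-1)(1-a)(H-F_1^w\otimes F_2^w)=-\kappa\,(H-F_1^w\otimes F_2^w).$$
This gives $\operatorname{Bias}(m)\le\kappa$. The bound on $R_n$ is Theorem 2(1).

For the lower bounds, we may assume $a+b<1$. The idea is to choose an event that contains information which no rule can recover from the observable law.

**Step 2** (a family of observable laws).

Fix integers $L\ge2$ and $k\ge1$, and put $\gamma=1-1/L$. In wave 1, take disjoint cubes $I_{jui}$ with $j\le k$ and $u,i\in\mathbb Z_L$. In wave 2, take disjoint cubes $J_l$ with $l\in\mathbb Z_L$. All distributions below are uniform within cubes and within products of cubes. We call $j$ a block and $(j,u)$ a group.

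Let $\omega=(\omega_j)$ and $\epsilon=(\epsilon_{ju})$ have entries in $\mathbb Z_L$. Call the group $(j,u)$ *special* if $u=\omega_j$, and *ordinary* otherwise. Define $P_{\omega,\epsilon}$ as follows.

- For a stayer, the index $(j,u,i)$ is uniform. In a special group, $l$ is uniform. In an ordinary group, $l=i+\epsilon_{ju}$ with probability $1-a$, and $l$ is uniform with probability $a$.
- The density of $F_1^a$ relative to $F_1^w$ is $b$ on ordinary groups and $L-(L-1)b$ on special groups.
- $F_2^a=F_2^w$.

Since $i$ is uniform, $l$ is uniform under $F_2^w$. Thus $P_{\omega,\epsilon}\in\mathcal P(a,b)$, and the stayers' marginals do not depend on $(\omega,\epsilon)$. The average $\bar P_\epsilon$ of $P_{\omega,\epsilon}$ over $\omega$ belongs to $\mathcal P(a,b)\cap\mathcal P_0$.

**Step 3** (separation under any rule).

Let $E_\epsilon=\bigcup_{j,u,i}I_{jui}\times J_{i+\epsilon_{ju}}$. Under every $P_{\omega,\epsilon}$, and hence under $\bar P_\epsilon$,
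$$F^w(E_\epsilon)=\pi:=1/L+\gamma^2(1-a).$$

Now fix $\omega$ and the entries of $\epsilon$ in ordinary groups. The law $P_{\omega,\epsilon}$ does not depend on the remaining entries $\epsilon_{j\omega_j}$. Neither, then, does the attriters' distribution selected by the rule.

That distribution puts mass $\gamma b$ on ordinary groups and $1-\gamma b$ on special groups. On average over the entries $\epsilon_{j\omega_j}$, exactly a fraction $1/L$ of the latter mass lies in $E_\epsilon$. The average of $F^a_{P_{\omega,\epsilon}}(E_\epsilon)$ is therefore at most
$$\gamma b+(1-\gamma b)/L=1/L+\gamma^2b.$$
Averaging also over $\omega$ and the other entries, we find one $\epsilon$, not depending on $n$, such that
$$L^{-k}\sum_\omega F_{P_{\omega,\epsilon}}(E_\epsilon)\le\pi-\gamma^2\kappa.\tag{7}$$

**Step 4** (indistinguishability).

Fix this $\epsilon$. Let $\ell_\omega$ be the likelihood ratio of one observation under $P_{\omega,\epsilon}$ relative to $\bar P_\epsilon$. Under all these laws, $Z_1$ falls in each block with probability $1/k$. On block $j$, the ratio depends on $\omega$ only through $\omega_j$ and averages to one over $\omega_j$. In particular, it lies in $[0,L]$.

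For independent uniform $\omega,\omega'$, it follows that
$$\int\ell_\omega\ell_{\omega'}\,d\bar P_\epsilon=1+\frac1k\sum_jX_j,$$
where the $X_j$ are independent, have mean zero, and take values in $[-1,L-1]$. By Hoeffding's lemma, the $\chi^2$ divergence of the mixture $L^{-k}\sum_\omega P_{\omega,\epsilon}^{\otimes n}$ from $\bar P_\epsilon^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac1k\sum_jX_j\Big)^n\le\mathbb E\exp\Big(\frac nk\sum_jX_j\Big)\le\exp\Big(\frac{n^2L^2}{8k}\Big).$$
Their total variation distance is thus at most $\delta=\frac12\{\exp(n^2L^2/(8k))-1\}^{1/2}$.

Let $\lambda>0$, and let $m$ agree with $\lambda1_{E_\epsilon}$ on $(\bigcup I_{jui})\times(\bigcup J_l)$. Take an estimator with worst-case error $R$ and truncate it to $[0,\lambda]$, which does not increase its error under these laws. Its mean under $\bar P_\epsilon$ is at least $\lambda\pi-\operatorname{Bias}(m)-R$. By (7), its mean under the mixture is at most $\lambda\pi-\lambda\gamma^2\kappa+R$. The two means differ by at most $\lambda\delta$, so
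$$\operatorname{Bias}(m)+2R_n(m)\ge\lambda(\gamma^2\kappa-\delta).\tag{8}$$

**Step 5** (parts 1 and 3).

For part 1, carry out the construction for every $L\ge2$ with $k=L^3$. Place the first-wave cubes for different $L$ in disjoint regions of $\mathcal Z$. Let $E$ be the union of the resulting sets $E_\epsilon$. Then (8) holds for $m=1_E$ and $\lambda=1$, for all $L$ and $n$. For fixed $n$, letting $L\to\infty$ gives $\gamma\to1$ and $\delta\to0$.

For part 3, take $L=2$ and $k=Kn^2$, with an integer $K$ so large that $\delta\le\kappa/8$. Partition $\mathcal Z$ into cubes of side $h=1/\lceil(4k)^{1/d}\rceil$. Let the $I_{jui}$ be the concentric cubes of side $h/2$ in $4k$ of them.

Take translates $\chi_{jui}$ of one smooth bump, rescaled by $h$, that equal one on $I_{jui}$ and vanish outside the enclosing cube. Take fixed separated cubes $J_0,J_1$ and smooth bumps $\chi_0',\chi_1'$ with disjoint supports that equal one on them. For a small $c_0=c_0(s,d)>0$, the function
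$$m(z_1,z_2)=c_0h^s\sum_{j,u,i}\chi_{jui}(z_1)\,\chi'_{i+\epsilon_{ju}}(z_2)$$
satisfies the required derivative bounds. With $\lambda=c_0h^s$, inequality (8) gives the lower bound $c_0h^s\kappa/8\ge cn^{-2s/d}$. ∎

## D Proof of Theorem 4

**Step 1** (two families of laws).

It suffices to prove part 1 for $n\ge24$, because minimax errors are nonincreasing in $n$. Let $k=\lceil Kn^{3/2}\rceil$ with a constant $K\ge4$, and put $\rho=n/k\le1/4$. Choose $2k$ points of $\mathcal Z$ at mutual sup-distance at least $h=1/\lceil(2k)^{1/d}\rceil$, and group them into $k$ pairs.

Independently, declare each pair *heavy* with probability $\rho$ and *light* otherwise. Pair $j$ receives weight $w_j=1/n$ if heavy and $w_j=1/k$ if light. Let $S=\sum_jw_j\ge1$.

Let $\nu$ give mass $w_j/(2S)$ to each point of pair $j$. Let $\nu'$ agree with $\nu$ on heavy pairs. In each light pair, let $\nu'$ multiply the two masses by $b$ and $2-b$, in an order decided by an independent fair coin. Let $\nu^\Delta$ be the law of $(Z,Z)$ for $Z\sim\nu$, and define
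$$F^w=(1-a)\nu^\Delta+a\,\nu\otimes\nu,\qquad P^0=(F^w,\nu,\nu),\qquad P^1=(F^w,\nu',\nu).$$
For $a\in(0,1)$, both laws belong to $\mathcal P_+(b)$. Since the rule nests MCAR, $F_{P^0}(m_r)\le ad$.

With probability at least $1-1/n$, there are at most $2n$ heavy pairs. In that case $S\le3$ and at least $k/2$ pairs are light. The total variation distance between $\nu$ and $\nu'$ is then at least $(1-b)/12$. Every joint distribution with these marginals puts at least that much mass off the diagonal, so
$$F_{P^1}(m_r)\ge\lambda:=(1-p)(1-b)h^r/12.$$

**Step 2** (part 1).

Set $a=0$ for the moment, and let the panel and refreshment sample sizes be independent Poisson$(2nS)$ variables given the weights. Under either mixture, the data in different pairs are then independent. The total count $M$ in a pair is Poisson$(4)$ if the pair is heavy and Poisson$(4\rho)$ if it is light.

Given $M$, the data in a pair have the same law in all cases but one: a light pair under $P^1$. In that case, after averaging over the coin, the likelihood ratio lies in $[0,2^M]$ and equals one for $M\le1$. Bounding the null law from below by its heavy component, we find that the $\chi^2$ divergence for one pair is at most
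$$\sum_{M\ge2}\frac{\{(4\rho)^M/M!\}^2\,4^M}{\rho\,e^{-4}4^M/M!}=\frac{e^4}\rho\sum_{M\ge2}\frac{(16\rho^2)^M}{M!}\le C_0\rho^3,$$
where $C_0$ is an absolute constant. For all pairs together, it is at most $\exp(C_0k\rho^3)-1\le\exp(C_0/K^2)-1$. Choose $K$ so that the total variation distance is at most $1/8$.

Both Poisson sizes are at least $n$ with probability at least $1-4/n$. Order each sample at random and keep its first $n$ observations. This shows that the two mixtures with fixed sample size $n$ are within $1/8+8/n$ in total variation. Restoring $a>0$ adds at most $2na$.

Take an estimator with worst-case error $R$ and truncate it to $[0,\lambda]$. Its mean is at most $ad+R$ under the $P^0$ mixture, and at least $\lambda(1-1/n)-R$ under the $P^1$ mixture. Therefore
$$2R\ge\lambda\,(7/8-9/n-2na)-ad.$$
Letting $a\downarrow0$ gives $R\ge\lambda/4\ge cn^{-3r/(2d)}$.

For the CDF, let $e_i(t)$ have $t$ in coordinate $i$ and ones elsewhere, and let $\mathbf 1$ be the vector of ones. Then
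$$F(m_1)=\sum_{i=1}^d\int_0^1\{F(e_i(t),\mathbf1)+F(\mathbf1,e_i(t))-2F(e_i(t),e_i(t))\}\,dt.$$
An estimator of the CDF thus gives an estimator of $F(m_1)$ whose error is at most $4d$ times its sup-norm error. This proves part 1.

**Step 3** (an estimable upper bound on the Wasserstein distance).

Let $\mathcal W$ be the 1-Wasserstein distance on $\mathcal Z$ for the sup norm. Let $\|Q-Q'\|_{(j)}$ be the $\ell_1$ distance between the probabilities that $Q$ and $Q'$ assign to the dyadic cubes of side $2^{-j}$. Approximate a 1-Lipschitz function by its values at the centers of these cubes. Successive approximations differ by at most $2^{-j}$, so Kantorovich duality gives
$$\mathcal W(Q,Q')\le\sum_{j\ge1}2^{-j}\|Q-Q'\|_{(j)}.\tag{9}$$

We use Theorem 1 of Chan et al. (2014). For two distributions on $k$ points, it provides a test based on $O(\max\{k^{2/3}\varepsilon^{-4/3},k^{1/2}\varepsilon^{-2}\})$ draws from each. The test rejects with probability at most $1/3$ if the distributions are equal, and at least $2/3$ if their $\ell_1$ distance is at least $\varepsilon$.

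Apply it to the dyadic cubes of side $2^{-j}$ with $\varepsilon=2^{-i}$, using $N_{ij}\le C2^{2dj/3+2i}$ draws. Let $\pi_{ij}(Q,Q')$ be its rejection probability, and define
$$\Lambda(Q,Q')=6\sum_{j\ge1}\sum_{i\ge0}2^{-i-j}\max\{\pi_{ij}(Q,Q')-1/3,\,0\}.$$
This functional is bounded, and $\Lambda(Q,Q)=0$. If $\|Q-Q'\|_{(j)}>0$, take the smallest $i\ge0$ with $2^{-i}\le\|Q-Q'\|_{(j)}$. The corresponding term contributes at least $2^{1-i-j}\ge2^{-j}\|Q-Q'\|_{(j)}$. By (9), $\Lambda\ge\mathcal W$.

Given $N$ draws from each distribution, estimate $\pi_{ij}$ by the rejection frequency in $\lfloor N/N_{ij}\rfloor$ disjoint batches, or by zero if there is no batch. The expected error is at most $\min\{1,(N_{ij}/N)^{1/2}\}$. For $d>3$ and $x>0$, summing two geometric series gives
$$\sum_{j\ge1}2^{-j}\min\{1,2^{dj/3}x\}\le C_dx^{3/d}.$$
With $x=2^iN^{-1/2}$, the plug-in estimator of $\Lambda$ therefore satisfies
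$$\mathbb E|\hat\Lambda-\Lambda|\le C\sum_{i\ge0}2^{-i(1-3/d)}N^{-3/(2d)}\le C'N^{-3/(2d)}.\tag{10}$$

**Step 4** (part 2).

Rescale $m$ so that $|m(z)-m(z')|\le\|z_1-z_1'\|_\infty+\|z_2-z_2'\|_\infty$. For any observable law $P$, put
$$\theta^w=F^w(m),\qquad\theta^\perp=p\theta^w+(1-p)(F_1^a\otimes F_2^a)(m),\qquad\Lambda_P=\sum_{t=1}^2\Lambda(F_t,F_t^w).$$
Let $\theta_P$ be the point of $[\theta^w-\Lambda_P,\theta^w+\Lambda_P]$ closest to $\theta^\perp$. We show that some admissible $F_P$ has $F_P(m)=\theta_P$.

Draw a pair from $F^w$, and move its $t$-th component according to an optimal coupling of $F_t^w$ and $F_t^a$. The resulting distribution $\tilde F^a$ has marginals $F_1^a,F_2^a$ and satisfies
$$|\tilde F^a(m)-\theta^w|\le\sum_t\mathcal W(F_t^a,F_t^w).$$
By duality, $(1-p)\mathcal W(F_t^a,F_t^w)=\mathcal W(F_t,F_t^w)$. Hence the number $\tilde\theta=p\theta^w+(1-p)\tilde F^a(m)$ lies in $[\theta^w-\Lambda_P,\theta^w+\Lambda_P]$, and $\theta_P$ lies between $\tilde\theta$ and $\theta^\perp$.

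We can therefore choose $F_P^a$ as a mixture of $\tilde F^a$ and $F_1^a\otimes F_2^a$ for which $F_P(m)=\theta_P$. On $\mathcal P_0$ we have $\Lambda_P=0$ and $\theta_P=\theta^w$, and there we choose $F_P^a=F^w$. This rule is irrefutable, nests MCAR, and does not depend on $n$.

The value $\theta_P$ is a Lipschitz function of $(\theta^w,\theta^\perp,\Lambda_P)$. The first argument is estimated with error $O(n^{-1/2})$ by the stayers' mean. So is the second, by Theorem 2(1), because it corresponds to (2) with $\alpha'=\beta'=0$.

For $\Lambda_P$, take draws from $F_1$ from the first half of the panel, and draws from $F_2$ from the refreshment sample. Take draws from $F^w$ from the stayers in the second half. Except on an event of probability $O(1/n)$, each of these independent samples contains at least $\lfloor pn/4\rfloor$ observations. By (10) and boundedness of $\Lambda$, the error in $\Lambda_P$ is $O(n^{-3/(2d)})$ uniformly in $P$. Substituting the three estimates completes the proof. ∎
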